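# Can Efficient Transformers Cost More Computation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse and Linear Transformers were designed to avoid the quadratic cost of attention. Yang et al. (2024) showed that the saving can vanish on dynamic programming (DP): remembering a sequence of length $L$ forces width $\tilde\Omega(\sqrt L)$, and hence cost $\tilde\Omega(L^2)$. We show that this tie can become a polynomial loss. A two-layer standard Transformer solves a set-valued version of Longest Increasing Subsequence with $\tilde O(L^2)$ operations. Under the non-uniform Orthogonal Vectors Hypothesis, both efficient models need nearly linear width on this task at constant depth, so their cost is nearly **cubic**. The exponent 3 is tight. The cause is a bottleneck in reading the state, which remains even when the state is much larger than the key-value cache. A polynomial loss persists when the whole input is shown in advance and, for the Linear Transformer, when extra reasoning tokens are allowed before each answer. We also prove an unconditional polynomial loss for the Linear Transformer on copying real values.

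## 1 Introduction

**Table 1.** Exponent of the total cost as a power of the number $n$ of DP states, with constant depth and a constant number of heads. The first column is from Yang et al. (2024). The other lower bounds assume Hypothesis 4.1 and are approached as $c$ grows, for sets over $c\log n$ elements.

| Architecture | Bounded fan-in DP | SetLIS, interleaved | SetLIS, prompt first | SetLIS, scratchpad |
|---|---|---|---|---|
| Standard | 2 | 2 | 2 | 2 |
| Sparse | 2 | **3** | between 2.45 and 3 | not studied |
| Linear | 2 | **3** | between 2.45 and 3 | between 9/4 and 5/2 |

Long chains of reasoning are expensive for the Transformer (Vaswani et al., 2017), since every new token is compared with every earlier one. The Sparse Transformer (Child et al., 2019) omits most of these comparisons. The Linear Transformer (Katharopoulos et al., 2020) replaces them with one product against a state matrix. Both are cheaper at equal width, but a fair comparison gives each model the width its task requires.

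Yang et al. (2024) made this comparison for DP problems in which each state depends on a constant number of others. They proved that width $\tilde\Theta(\sqrt L)$ is necessary and sufficient for the efficient models, which brings their cost to that of standard attention. This suggests that memory is the only obstacle, and that an efficient model can replace attention at equal cost once its state holds the context. Memory lower bounds cannot test this suggestion, because they stop applying at exactly that point.

We show that the suggestion fails under the Orthogonal Vectors Hypothesis. Our task is the Longest Increasing Subsequence (LIS) problem from the experiments of Yang et al., with small sets in place of integers. The efficient models need width $L^{1-\varepsilon}$ to solve it, where the standard model needs $O(\log L)$. A second task gives the same lower bound against a standard Transformer of constant size.

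The proof counts activations. A dense layer of width $D$ performs $D^2$ multiplications but produces only $D$ numbers. Once a context is fixed, all its continuations use the same weight and state matrices. Rectangular matrix multiplication can therefore evaluate polynomially many continuations in time close to $D$ each. A narrow model would give a fast search algorithm, however much it stores.

We then ask whether the loss can be avoided by showing the input earlier or by allowing a longer chain of thought. In both settings we study, a polynomial gap remains. Finally, an algebraic argument gives a gap for real-valued copying without any hardness hypothesis.

**Notations.** We write $[n]=\{1,\dots,n\}$ and identify sets with their indicator vectors. Logarithms are in base 2. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors, and $\omega$ is the matrix multiplication exponent. A *family* of models has one member for each sufficiently large input length, so our impossibility results apply at infinitely many lengths.

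## 2 Related Work

**Memory lower bounds.** Copying and recall require a recurrent state of nearly linear size (Jelassi et al., 2024; Arora et al., 2024; Bhattamishra et al., 2024). Yang et al. (2024) converted bounds of this kind into total cost, and we use their accounting. Ye et al. (2026) separate full attention from hybrid and sparse variants. We know of no earlier result that forces a multi-layer Linear Transformer polynomially beyond width $\sqrt L$ on a task solved by attention of polylogarithmic width.

**Fine-grained complexity.** Attention conditionally requires quadratic time (Keles et al., 2023; Alman and Song, 2023), and hardness survives preprocessing of the cache (Haverbeck et al., 2026). Closest to our work, Alman and Yu (2025) show that attention solves similarity tasks which no subquadratic architecture can solve. Applied to a model of cost $LD^2$, these results again give only $D\ge L^{1/2-o(1)}$. Künnemann et al. (2017) connect subset-chain DPs with Orthogonal Vectors.

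**Matrix multiplication.** Our main external tool is a theorem of Lotti and Romani (1983). Williams (2014) used rectangular multiplication to evaluate depth-two threshold circuits on many inputs. Splitting an Orthogonal Vectors instance into small databases is also a known step (Abboud et al., 2015; Rubinstein, 2018). We combine these ideas to bound activations independently of the number of weights.

**Algebraic lower bounds.** The dimension count in Theorem 5.3 follows Shoup and Smolensky (1997) and Raz (2010). Saha, Xu, Ye and Yu (2026) used derivatives to bound the cost of evaluating Transformers. We use them to bound the width of a competing model.

## 3 Efficient Transformers

We use the decoder of Yang et al. (2024). It has $M$ blocks, width $D$, at most $D$ heads per block, and arbitrary positional embeddings. We write $H$ for the number of heads. Each block applies multi-head attention and then a GeLU feed-forward network with $D\times D$ matrices, both with residual connections. Tokens are integer vectors, and outputs are obtained by rounding designated coordinates.

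A head forms linear images $q_i,k_i,v_i\in\mathbb R^{\lceil D/H\rceil}$ of its input and returns

$$\frac{\sum_{j\in I_i}w_{ij}v_j}{\sum_{j\in I_i}w_{ij}} .$$

The standard Transformer has $I_i=[i]$ and $w_{ij}=\exp(q_i^\top k_j)$. Its cost on $L$ positions is $\Theta(M(L^2D+LD^2))$.

**Sparse Transformer.** Positions are divided into blocks of size $B=\Theta(\sqrt L)$. The set $I_i\subseteq[i]$ consists of the most recent $O(B)$ positions, at least $B$ of them when available, and a positive constant number of final positions from each block. The weights are as above. The cost is $\Theta(M(L^{3/2}D+LD^2))$.

**Linear Transformer.** Here $I_i=[i]$ and $w_{ij}=\phi(q_i)^\top\phi(k_j)$, with $\phi=\mathrm{elu}+1$. The numerator and denominator are the entries of $Z_i\phi(q_i)$, where

$$Z_i=\sum_{j\le i}\begin{pmatrix}v_j\\1\end{pmatrix}\phi(k_j)^\top \tag{1}$$

is the *state* of the head. The cost is $\Theta(MLD^2)$.

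**Log-precision.** Except in Section 5.3, parameters and activations are fixed-point numbers with $O(\log L)$ bits. Sums of products, including the state (1), are accumulated exactly and rounded only when they become activations. Exact accumulation also needs only $O(\log L)$ bits. Rounding, division and the scalar nonlinearities are fixed polylogarithmic-time routines, defined on all inputs and accurate to the working precision within its range.

## 4 The Cost of Efficient Transformers in Reasoning Tasks

### 4.1 Problem formulation

An instance of $\mathsf{SetLIS}_c$ is a sequence $s_1,\dots,s_n\subseteq[d]$, where $d=\lceil c\log n\rceil$. Its DP values are

$$\mathsf{dp}(i)=1+\max\big(\{0\}\cup\{\mathsf{dp}(j):j<i,\ s_j\subseteq s_i\}\big).$$

As in ordinary LIS, each state takes a maximum over earlier states.

**Output formats.** In the *interleaved* format the sequence is $s_1,\mathsf{dp}(1),\dots,s_n,\mathsf{dp}(n)$. In the *prompt* format, used by Yang et al., it is $s_1,\dots,s_n,\,|\,,\mathsf{dp}(1),\dots,\mathsf{dp}(n)$. In both, the sets are supplied, the model generates the DP values, and $L=\Theta(n)$. A model solves the task if it is correct on every input.

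**Hardness assumption.** The Orthogonal Vectors problem $\mathsf{OV}_c$ gives two lists $X,Y$, each of $N$ subsets of $[\lceil c\log N\rceil]$. It asks whether some $x\in X$ and $y\in Y$ are disjoint.

**Hypothesis 4.1 (non-uniform OVH).** *For every $\eta>0$ there is a constant $c$ such that no word-RAM algorithm solves $\mathsf{OV}_c$ in time $O(N^{2-\eta})$. The algorithm may receive advice that depends only on $N$ and whose length counts toward the running time.*

This is the non-uniform form of the hypothesis that originates with Williams (2005). Advice is needed because we allow arbitrary weights. We do not assume the Strong Exponential Time Hypothesis, whose refutation has been announced (OpenAI, 2026a). That result is not known to refute OVH; see the discussion in Huang and Chen (2026).

**Proposition 4.2.** *In either format, a standard Transformer with two layers, two heads and width $O(\log L)$ solves $\mathsf{SetLIS}_c$. Its cost is $\tilde O(L^2)$.*

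### 4.2 Main results

The efficient models can solve the task when they are wide enough.

**Theorem 4.3.** *For all $c,\varepsilon>0$ and in either format, $\mathsf{SetLIS}_c$ is solved by Sparse and Linear Transformers with constant depth, one head and width $O(L^{1+\varepsilon})$.*

**Is this much width necessary?** The input has only $\tilde O(L)$ bits, so width $\tilde O(\sqrt L)$ is enough to store it. Our main theorem shows that Theorem 4.3 is nevertheless essentially optimal.

**Theorem 4.4.** *Assume Hypothesis 4.1. For every $0<\varepsilon<1/2$ there is a constant $c$ such that interleaved $\mathsf{SetLIS}_c$ is solved by*

1. *no family of Linear Transformers with $MD=O(L^{1-\varepsilon})$, whatever the number of heads;*
2. *no family of Sparse Transformers with $M(D+H\sqrt L)=O(L^{1-\varepsilon})$.*

*In particular, with constant depth and a constant number of heads, neither architecture achieves cost $O(L^{3-2\varepsilon})$.*

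The baseline can also be made constant in size. In the task $\mathsf{MaxIP}_r$, the model reads $L$ pairs $(q_i,k_i)$ of vectors in $\{-L,\dots,L\}^r$. At position $i$ it must output $\max_{j\le i}q_i^\top k_j$.

**Theorem 4.5.** *A standard Transformer with one layer, one head and width $O(r)$ solves $\mathsf{MaxIP}_r$. Under Hypothesis 4.1, for every $0<\varepsilon<1/2$ there is a constant $r$ for which both conclusions of Theorem 4.4 hold for $\mathsf{MaxIP}_r$.*

### 4.3 The readout bottleneck

Both lower bounds follow from a statement that does not depend on the architecture.

**Definition 4.6.** A *readout* is a word-RAM program, with $O(\log n)$-bit words, that answers a query using a read-only memory prepared in advance. The memory may contain a list of integer matrices with $O(\log n)$-bit entries. Ordinary instructions are charged 1. The program may also choose a listed $a\times b$ matrix and multiply it by a vector of words, at charge $a+b$. The *charge* of the readout is its largest total charge on any query.

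For a neural network, the charge counts activations and ignores weights. The next theorem, which is unconditional, shows that this is also essentially the amortized running time.

**Theorem 4.7.** *For all $p\ge1$ and $\delta>0$ there is a constant $K\ge p$ with the following property. Any readout with at most $n^p$ matrices and charge $A\le n^p$ can be run on $Q$ queries, where $n^K\le Q\le n^{O(1)}$, in total time $O(QAn^\delta)$.*

**Corollary 4.8.** *Assume Hypothesis 4.1. For all $0<\varepsilon<1$ and $p\ge1$ there is a constant $c$ for which the following is impossible. Given $n$ subsets of $[\lceil c\log n\rceil]$, use time $n^p$ and $n^p$ bits of advice to prepare a readout of charge $O(n^{1-\varepsilon})$ that decides whether a query set contains one of them.*

The preparation may be any polynomial-time procedure, including a nonlinear recurrence or training a network on the context. Matrices may be chosen adaptively, so a mixture of experts is charged only for its routing and its active experts. In each case, matching one attention head on $n$ keys takes nearly $n$ activations per query.

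## 5 When Does the Loss Persist?

Theorem 4.4 asks for an immediate answer and relies on a hardness hypothesis. We now examine both features.

### 5.1 Showing the whole input first

In the prompt format, the model sees $s_i$ about $n$ positions before it must output $\mathsf{dp}(i)$. This does not restore the tie.

**Theorem 5.1.** *Let $1/2\le\beta\le1$. Suppose that, for every $c$, a family of Sparse or Linear Transformers with constant depth, a constant number of heads and width $O(n^\beta)$ solves $\mathsf{SetLIS}_c$ in the prompt format. Then, for all $c,\delta>0$, $\mathsf{OV}_c$ has a non-uniform algorithm with running time $O(N^{1+\beta(\omega-1)+\delta})$.*

Hypothesis 4.1 therefore forces $\beta\ge1/(\omega-1)$ and a cost exponent of at least $1+2/(\omega-1)$. This exceeds 2.45 because $\omega<2.372$ (Alman et al., 2025). The announced bound $\omega\le9/4$ (OpenAI, 2026b) raises it to $13/5$.

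Ruling out a tie needs much less than Hypothesis 4.1. Width $\tilde O(\sqrt n)$ would solve every $\mathsf{OV}_c$ in time $O(N^{1.69})$.

### 5.2 Allowing a longer chain of thought

In the *scratchpad* format, the model generates $T=T(n)$ tokens after each $s_i$. The last must be $\mathsf{dp}(i)$, and the others are unrestricted. The designer chooses $T$, and $L=n(T+1)$.

**Theorem 5.2.** *Consider constant-depth Linear Transformers in the scratchpad format, and let $0<\varepsilon<1/4$. For every $c$, some family solves $\mathsf{SetLIS}_c$ at cost $O(n^{5/2+\varepsilon})$. Under Hypothesis 4.1, there is a constant $c$ for which no family does so at cost $O(n^{9/4-\varepsilon})$.*

### 5.3 Removing the hypothesis

We now use exact real arithmetic and consider $m\le n$ simultaneous lookups. The first $n$ tokens are the rows of a table $V\in\mathbb R^{n\times m}$. The last token is an address vector $a\in[n]^m$, and the desired output is $(V_{a_1,1},\dots,V_{a_m,m})$.

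Let $F_a(V)$ be the sum of the model's $m$ outputs, without rounding. Let $E_a$ be the zero-one matrix with ones at the entries $(a_h,h)$. We say that the model *copies to first order* if there is a table $V^0$ such that

$$\|\nabla F_a(V^0)-E_a\|_1\le\tfrac12\qquad\text{for every }a,$$

where the norm is entrywise. Exact copying on an open set satisfies this condition. We impose no bound on the weights.

**Theorem 5.3.** *A one-layer standard Transformer with $m$ heads copies to first order at cost $O(n^2m)$. Every Linear Transformer that copies to first order satisfies*

$$MD\ge\frac m3\left(\frac{\sqrt n}{e}-1\right).$$

*At constant depth its cost is therefore $\Omega(n^2m^2)$.*

Counting stored values suggests only width $\sqrt{nm}$, which would be another tie. For $m=n$, the theorem separates cost $O(n^3)$ from cost $\Omega(n^4)$.

## 6 Limitations & Conclusion

**Limitations.** Our finite-precision lower bounds are conditional and worst-case. Theorem 5.3 is unconditional, but does not cover models that first quantize the values. We convert width into cost using dense layers, as Yang et al. do; a model with suitably structured weights could tie by implementing attention itself. Exact accumulation matters too, since rounding each individual product would introduce $D^2$ nonlinear operations. The intervals in Table 1 remain open, as does the prompt format with an unrestricted chain of thought.

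**Conclusion.** Enough memory does not make an efficient Transformer a substitute for attention. Under OVH, a reasoning step that compares a new item with all earlier ones needs nearly one activation per earlier item. Attention pays $O(\log L)$ operations for each of these activations, while a constant-depth dense model pays nearly $L$. Thus the quadratic tie for bounded fan-in DP can become a cubic cost when a transition ranges over all earlier states.

## A Technical Lemmas

### A.1 Lemmas for matrices and inner products

Let $\omega(1,1,\kappa)$ be the exponent of multiplying a $w\times w$ matrix by a $w\times w^\kappa$ matrix over $\mathbb Q$. Lotti and Romani (1983) proved that $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$.

**Lemma A.1.** *For every $\delta>0$ there is an integer $\kappa\ge1$ such that this product, for $b$-bit integer entries, can be computed exactly in time $w^{\kappa+1+\delta}\,\mathrm{poly}(b,\log w)$. A square product takes time $w^{\omega+\delta}\,\mathrm{poly}(b,\log w)$.*

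*Proof.* Choose $\kappa$ with $\omega(1,1,\kappa)<\kappa+1+\delta$. For some fixed $q\ge2$ there is a rational bilinear algorithm for side $q$ with at most $q^{\kappa+1+\delta}$ multiplications. Clear its denominators, pad $w$ to a power of $q$, and recurse. This takes $O(w^{\kappa+1+\delta})$ integer operations and returns a known multiple of the product. Each recursion level adds $O(1)$ bits. The square case is identical. ∎

**Lemma A.2** (Saha, Xu and Ye, 2026, Lemma 3.1). *There are constants $K_0,\ell_0,w_0$ such that the following holds for all integers $b\ge1$ and $\ell\ge\ell_0$. Put $R=\lceil\ell^{K_0b\sqrt\ell}\rceil$. There are maps $f,g:\{0,1\}^b\to\{0,\dots,R-1\}^{w_0}$ and a set $U\subseteq\{0,\dots,R\}$ such that, for all $x,y\in\{0,1\}^{b\ell}$ split into $\ell$ blocks,*

$$x^\top y=0\iff\sum_{i=1}^{\ell}f(x_i)^\top g(y_i)\in U.$$

### A.2 Lemmas for Transformers

**Lemma A.3.** *Fix a model and a prefix. Its outputs at the next $t$ positions, whose tokens may be supplied or generated, can be computed by a readout. The charge is $\tilde O(Mt^2D)$ for a Linear Transformer and $\tilde O(Mt(tD+H\sqrt L))$ for a Sparse Transformer. Given the parameters, preparation takes time within a polylogarithmic factor of the model's cost on $L$ positions.*

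*Proof.* Run the model on the prefix, and store its parameters. Stacking the heads gives a constant number of weight matrices per layer, each of side $O(D)$. These products and all position-wise operations have charge $\tilde O(D)$ per layer and position.

For a Linear Transformer, also store each state $Z$ at the end of the prefix. At a new position $i$, a head needs

$$Z\phi(q_i)+\sum_{\text{new }j\le i}\begin{pmatrix}v_j\\1\end{pmatrix}\big(\phi(k_j)^\top\phi(q_i)\big).$$

The first term is a listed product. The second is computed directly. Their charge, summed over the heads, is $O(tD)$.

For a Sparse Transformer, store two matrices for every layer, head and new position. They hold the keys and the values at the $O(\sqrt L)$ visible prefix positions. One listed product gives the scores, and a second gives the weighted sum of values. Together with the softmax, this has charge $\tilde O(\sqrt L+D/H)$ per head. The new positions add $\tilde O(tD)$ over all heads.

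Accumulation is exact, so separating old and new positions changes no activation. Summing over layers and positions gives the bounds. ∎

**Lemma A.4.** *Consider a computation of width $D\le\mathrm{poly}(L)$ with polynomially bounded values and coefficients. Suppose it has a constant number of stages, each of one of these types:*

1. *a position-wise layer of affine maps, ReLUs and products of two coordinates;*
2. *an average over the visible positions that maximize an integer-valued bilinear score;*
3. *an average over the nonempty set of positions $j\le i$ whose one-hot key equals a one-hot query.*

*A constant-depth log-precision model of width $O(D)$ computes it with error below $1/3$. Type 2 uses softmax attention and type 3 uses linear attention.*

*Proof.* Give each stage fresh coordinates, and keep a constant coordinate for biases. Feng et al. (2023) show that constant-size GeLU networks approximate the identity, ReLU and multiplication on $[-R,R]$ within $\xi$, with weights $\mathrm{poly}(R,1/\xi)$. This handles type 1.

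For type 2, multiply the scores by $\lambda$. The non-maximizers then have total weight at most $Le^{-\lambda}$. For type 3, observe that $\phi(\lambda(u-\mathbf 1))$ is within $e^{-\lambda}$ of a one-hot vector $u$ in every coordinate. The intended denominator is at least 1.

Take $\lambda=C\ln L$ and $\xi=L^{-C}$. Near their intended inputs, the exact position-wise stages and these attention stages are Lipschitz with constant $\lambda L^{O(1)}$, where the exponent does not depend on $C$. The total error is therefore $L^{-C+O(1)}$. Choose $C$ large, and then choose enough bits of precision. ∎

## B Proofs of the Theorems in Section 4

### B.1 Proof of Proposition 4.2

The score $2tj-j^2$ is uniquely maximized at position $j=t$. A head can therefore copy from a position $t$ specified by the positional embedding.

In the first layer, one head copies $s_j$ to the position holding $\mathsf{dp}(j)$. The other copies $s_i$ to the position that must output $\mathsf{dp}(i)$. The feed-forward network uses a positional flag to give a zero key and a zero value to positions that hold no DP value.

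In the second layer, the position holding $\mathsf{dp}(j)$ has value $\mathsf{dp}(j)$ and receives the bilinear score

$$\mathsf{dp}(j)-(n+1)\,s_j^\top(\mathbf 1-s_i).$$

This equals $\mathsf{dp}(j)$ if $s_j\subseteq s_i$, and is negative otherwise. All other positions, including position 1, have score and value zero. Every maximizer thus has value $\mathsf{dp}(i)-1$. Add 1 and implement the two layers as in Lemma A.4. ∎

### B.2 Proof of Theorem 4.3

Reserve a slot of $O(d)$ coordinates for each position. Using a one-hot positional vector, each position writes its token into its own slot and zero into the others.

Apply uniform attention twice. In both architectures, every position $j\le p$ reaches position $p$. In the sparse case, $j$ is either visible directly or visible from the last position of its block, which is visible from $p$. Slot $j$ at position $p$ then holds its token multiplied by a factor in $[L^{-2},1]$ that depends only on $p$ and $j$. Supply the reciprocal in the positional embedding and multiply. Each position now holds its entire prefix, with zeros in the future slots.

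The position that must output $\mathsf{dp}(i)$ selects $s_i$ with another one-hot vector. For every $j$ it computes

$$u_j=\mathrm{ReLU}\Big(\mathsf{dp}(j)-n\sum_{r=1}^d\mathrm{ReLU}(s_{j,r}-s_{i,r})\Big), \tag{2}$$

where DP values not yet generated are zero. Then $\mathsf{dp}(i)=1+\max_ju_j$.

The maximum of $g$ integers takes constant depth and width $O(g^2)$. Compare all pairs using $\mathbf 1[z\ge1]=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$, form the indicator of the first maximizer, and take its inner product with the inputs. A tournament of arity $g=\lceil n^\varepsilon\rceil$ has $O(1/\varepsilon)$ rounds. The total width is $O(n(d+g))=O(L^{1+\varepsilon})$, and Lemma A.4 applies. ∎

### B.3 Proof of Theorem 4.7

Let $\delta'=\delta/(2p)$, and take $\kappa$ from Lemma A.1 for $\delta'$. Regard the $j$-th listed matrix as a square matrix whose side $w_j$ is its larger dimension. Matrices with $w_j>A$ are never used.

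Start all $Q$ runs and keep one queue per matrix. When a run requests a product with matrix $j$, suspend it and put its vector in queue $j$. When that queue holds $w_j^\kappa$ vectors, multiply them together by Lemma A.1 and resume their runs.

The time per request is $\tilde O(w_j^{1+\delta'})$, while the request is charged at least $w_j$. Keeping each run's private memory in a search tree adds a logarithmic factor. This phase therefore takes time $\tilde O(QA^{1+\delta'})$.

The phase ends when every unfinished run waits in a queue that is not full. At most $n^pA^\kappa$ runs then remain. Finish each by ordinary multiplication, in time $\tilde O(A^2)$.

Put $K=p(\kappa+2)$. Then $n^pA^{\kappa+2}\le An^K\le AQ$. Since $A^{\delta'}\le n^{\delta/2}$, the total time is $O(QAn^\delta)$. ∎

### B.4 Proof of Corollary 4.8

Fix $\varepsilon$ and $p$, and suppose such readouts exist for every $c$. Take $K$ from Theorem 4.7 with $\delta=\varepsilon/2$.

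Let $X,Y$ be an instance of $\mathsf{OV}_{c_0}$, and put $n=\lfloor N^{1/K}\rfloor$. For large $N$, its dimension is at most $2c_0K\log n$. Split $X$ into $\lceil N/n\rceil$ lists of $n$ sets, repeating sets if necessary. Prepare a readout for each list, and query it on the complements of all members of $Y$. A query succeeds exactly when that member of $Y$ is disjoint from a set in the list.

Since $N\ge n^K$, Theorem 4.7 bounds the total time by

$$O\Big(\frac Nn\big(n^p+Nn^{1-\varepsilon/2}\big)\Big)=O\big(N^{2-\varepsilon/(2K)}\big).$$

The advice has at most $n^p\le N$ bits. The saving $\varepsilon/(2K)$ does not depend on $c_0$, which contradicts Hypothesis 4.1. ∎

### B.5 Proof of Theorem 4.4

Take $c$ from Corollary 4.8 with parameters $\varepsilon/2$ and $p=4$. Suppose that either family exists.

Given $s_1,\dots,s_n$, compute their DP values. Run the model for $n+1$ sets on the prefix $s_1,\mathsf{dp}(1),\dots,s_n,\mathsf{dp}(n)$. If a query set is appended as $s_{n+1}$, the next output exceeds 1 exactly when the query contains an earlier set.

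Lemma A.3 with $t=1$ gives a readout of charge $\tilde O(n^{1-\varepsilon})$. Because $MD=O(n)$, preparation takes time $\tilde O(n^3)$. The weights and positional embeddings occupy $\tilde O(n^2)$ bits of advice. This contradicts Corollary 4.8. ∎

### B.6 Proof of Theorem 4.5

For the upper bound, use scores $q_i^\top k_j$ and values $k_j$. The head returns the average of the maximizing keys, and the feed-forward network takes its inner product with $q_i$. Lemma A.4 controls the error.

For the lower bound, take $c$ from Corollary 4.8 with parameters $\varepsilon/2$ and $p=4$. Choose a constant integer $\ell\ge\max(c,\ell_0)$ with $K_0c\log\ell/\sqrt\ell\le\varepsilon/4$. Apply Lemma A.2 with $b=\lceil d/\ell\rceil$, where $d=\lceil c\log n\rceil$, padding vectors with zeros. Then $R=O(n^{\varepsilon/4})$ and $2^b=O(n)$. Include $f$, $g$ and $U$ in the advice.

For sets $x,y$ and $u\in U$, define

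$$\hat x=(f(x_1),\dots,f(x_\ell),1),\qquad \hat y_u=(g(y_1),\dots,g(y_\ell),-u).$$

Put $k(x)=\hat x\otimes\hat x$ and $q(y,u)=-\hat y_u\otimes\hat y_u$. These vectors have constant dimension $r=(\ell w_0+1)^2$. Their entries have magnitude at most $R^2\le n$ for large $n$, and

$$q(y,u)^\top k(x)=-\Big(\sum_i f(x_i)^\top g(y_i)-u\Big)^2 .$$

Suppose that either family exists for this $r$. Given $n$ sets, use their tokens $(0,k(x))$ as the prefix. Given a query set, let $y$ be its complement. Separately for each $u\in U$, append the token $(q(y,u),k_1)$, where $k_1$ is the first key. One of the outputs is zero exactly when the query contains a stored set.

By Lemma A.3, the total charge is $\tilde O(Rn^{1-\varepsilon})=O(n^{1-\varepsilon/2})$. Preparation and advice are bounded as in B.5. This contradicts Corollary 4.8. ∎

## C Proofs of the Theorems in Section 5

We use the following tags. For $i\in[N]$, let $\tau_i$ be the $\lceil\log N\rceil$-bit expansion of $i-1$, followed by its bitwise complement. These are distinct sets of equal size, so none contains another.

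### C.1 Proof of Theorem 5.1

**Reduction.** Given $X=(x_i)$ and $Y=(y_i)$, put $n=2N$ and

$$s_i=(x_i,\tau_i,\mathbf 0),\qquad s_{N+i}=(\mathbf 1-y_i,\mathbf 1,\tau_i).$$

The dimension is $O(\log n)$. The only containments of an earlier set in a later one are $s_i\subseteq s_{N+j}$ with $x_i\cap y_j=\varnothing$. All DP values therefore equal 1 exactly when there is no disjoint pair.

Give the model this prompt followed by a trace consisting entirely of ones. If there is no disjoint pair, the trace is correct and every predicted DP value is 1. Otherwise, consider the first DP value that differs from 1. The prefix before it is correct, so the model predicts that value. One forward pass on a known sequence thus decides the instance.

**Running time.** We evaluate the pass in chunks, as is customary for linear attention (Hua et al., 2022). Let $w=\Theta(n^\beta)$ be at least $D$. Divide the sequence into $O(n^{1-\beta})$ chunks of at most $w$ positions. For each layer, the projections and feed-forward network on one chunk take $O(1)$ products of matrices of side $O(w)$.

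For linear attention, one product applies the incoming state to all queries of the chunk. A second forms the weights within the chunk, a third applies the causally masked weights to the values, and a fourth updates the state.

For sparse attention, the whole chunk sees only $O(w+\sqrt L)=O(w)$ positions. Two products, with a masked softmax between them, suffice.

All products are exact, so this reproduces the model's outputs. By Lemma A.1, the total time is $O(n^{1-\beta+\beta\omega+\delta})$. The advice has $\tilde O(n^{1+\beta})$ bits, which is within this bound. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** We use the block storage of Yang et al. (2024). Let $T=W=\lceil\sqrt n\rceil$. Call $s_j$ and the $T$ tokens after it *round* $j$. All positions in this round use the one-hot key for block $\lceil j/W\rceil$. The positions holding $s_j$ and $\mathsf{dp}(j)$ write their tokens into slot $j\bmod W$ of a value vector of dimension $O(Wd)$. Other positions write zero.

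To generate token $t$ of round $i$, query block $\min(t,\lceil i/W\rceil)$. This block is nonempty, and its number of positions so far is supplied by the positional embedding. Multiplying the average by this number recovers the block's sets and available DP values.

Compute (2) for the block, and take the maximum by a tournament of arity $\lceil n^{\varepsilon/2}\rceil$. Scratch tokens carry $s_i$ and the running maximum, which starts at zero. Token $T$ is one plus the final maximum.

By Lemma A.4, the depth is constant and $D=O(n^{1/2+\varepsilon/2})$. The cost is $O(nTD^2)=O(n^{5/2+\varepsilon})$.

**Lower bound.** Take $c$ from Corollary 4.8 with parameters $\varepsilon$ and $p=4$, and increase it to at least 3. Suppose that $nTD^2=O(n^{9/4-\varepsilon})$. In particular, $\log L=O(\log n)$.

We first apply the usual memory argument. Take $2(n-1)$ tags $\tau_{j,b}$, with $j\in[n-1]$ and $b\in\{0,1\}$. For a bit string $(b_j)$, supply $s_j=\tau_{j,b_j}$. If the last set is $\tau_{j,1}$, then $\mathsf{dp}(n)=1+b_j$. The states after round $n-1$ must therefore determine the whole string. They hold $O(D^2\log n)$ bits, so $D=\tilde\Omega(\sqrt n)$.

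It follows that

$$T^2D=\frac{(TD^2)^2}{D^3}=\tilde O(n^{1-2\varepsilon}).$$

Now take the model for $n+1$ sets and run it through $n$ rounds on a given list. By Lemma A.3, the last round is a readout of charge $\tilde O(T^2D)=O(n^{1-\varepsilon})$. Its answer exceeds 1 exactly when the last set contains an earlier one. Preparation and advice are $\tilde O(n^{9/4})$, which contradicts Corollary 4.8. ∎

### C.3 Proof of Theorem 5.3

**Upper bound.** Head $h$ gives position $j$ the score $\lambda(2a_hj-j^2)$ and the value $V_{j,h}$. The last position has value zero. The outputs are linear in $V$, and $\|\nabla F_a-E_a\|_1\le2mne^{-\lambda}$. Taking $\lambda=\ln(4mn)$ suffices. The width is $O(m)$, so the cost is $O(n^2m)$.

**Lower bound.** The proof has three steps.

*Step 1: all gradients come from one bilinear map.* Let $Z_\sigma(V)$ be the states after position $n$, where $\sigma$ ranges over layers and heads. By causality, they do not depend on $a$. Together they have at most $A=3MD$ rows and at most $A$ columns.

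The model is continuously differentiable in $V$, because GeLU and $\phi$ are continuously differentiable and all denominators are positive. The last position depends on $V$ only through the states. It uses each state once, in a product $Z_\sigma u_\sigma$.

Fix $a$ and evaluate at $V^0$. Let $z_\sigma$ be the derivative of the summed output with respect to the result of that product. The chain rule gives

$$\frac{\partial F_a}{\partial V_{j,h}}(V^0)=\sum_\sigma z_\sigma^\top\,\frac{\partial Z_\sigma}{\partial V_{j,h}}(V^0)\,u_\sigma .$$

The middle matrices do not depend on $a$. Hence there are fixed bilinear forms $\Gamma_{j,h}$ on $\mathbb R^A\times\mathbb R^A$, and vectors $z^a,u^a$, such that

$$\nabla F_a(V^0)_{j,h}=\Gamma_{j,h}(z^a,u^a).$$

*Step 2: an upper bound on a rank.* Define a matrix indexed by $a,b\in[n]^m$:

$$G_{a,b}=\prod_{h=1}^m\Gamma_{b_h,h}(z^a,u^a).$$

Each column lists the values of a polynomial that is homogeneous of degree $m$ in $z$ and of degree $m$ in $u$. Counting monomials gives

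$$\operatorname{rank}G\le\binom{A+m-1}{m}^2\le\left(\frac{e(A+m)}{m}\right)^{2m}.$$

*Step 3: the matrix is invertible.* Row $a$ of $G$ is the tensor product of the $m$ columns of $\nabla F_a(V^0)$. Let $\eta_h$ be the $\ell_1$ distance between column $h$ and the unit vector at $a_h$. By assumption, $\sum_h\eta_h\le1/2$. Expanding the tensor product gives

$$\sum_b\big|G_{a,b}-\mathbf 1[a=b]\big|\le\prod_h(1+\eta_h)-1\le e^{1/2}-1<1.$$

Thus $G$ is strictly diagonally dominant, and its rank is $n^m$. Comparing with Step 2 gives $\sqrt n\le e(A+m)/m$. Substituting $A=3MD$ proves the theorem. ∎
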